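# A VISCOSITY METHOD FOR COUNTABLE FAMILIES OF NORM-DEMIMETRIC MAPPINGS IN UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abass studied a three step viscosity method for countably many demimetric mappings and a directed operator in Hilbert space. We prove that the same method converges strongly in every uniformly convex Banach space with a uniformly Gâteaux differentiable norm, in particular in $L^p$, $1<p<\infty$. The mappings are assumed to have a common fixed point and to be $\Delta$-demiclosed, and demimetricity is expressed through the norm. In Hilbert space these notions are the usual ones. Under weak demiclosedness, the convergence theorem holds in a smooth uniformly convex space if and only if the duality mapping is weakly sequentially continuous at the origin. Finally, in uniformly convex and uniformly smooth spaces, a variant with growing memory converges strongly under a closedness condition which follows from continuity and from either kind of demiclosedness.

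**MSC 2020.** 47H09, 47J25, 46B20.

**Key words.** Viscosity method; demimetric mappings; directed operators; $\Delta$-convergence; duality mapping.

## 1. INTRODUCTION

Throughout, $E$ is a smooth and uniformly convex real Banach space, $J$ is its normalized duality mapping, and $C\subset E$ is nonempty, closed and convex. A mapping $T:C\to E$ with fixed point set $F(T)\neq\emptyset$ is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for $x\in C$ and $p\in F(T)$.

**Definition 1.1.** A mapping $T:C\to E$ with $F(T)\ne\emptyset$ is

(i) *$k$-norm-demimetric*, where $k<1$, if $kI+(1-k)T$ is quasi-nonexpansive;

(ii) *directed* if $\langle x-Tx,J(Tx-p)\rangle\ge0$ for $x\in C$ and $p\in F(T)$.

In Hilbert space, (i) is equivalent to the demimetric inequality $\langle x-p,x-Tx\rangle\ge\frac{1-k}{2}\|x-Tx\|^2$, and (ii) is the usual definition. In other spaces, (i) differs from Takahashi's definition [22], which uses $J(x-Tx)$. It covers the quasi-nonexpansive mappings and the demicontractive mappings of Section 4.

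Following Lim [13], a bounded sequence $\{a_n\}\subset C$ *$\Delta$-converges* to $\bar a\in C$ if
$$\limsup_{n\to\infty}\big(\|a_n-\bar a\|-\|a_n-c\|\big)\le0\quad\text{for all }c\in C.$$
The $\Delta$-limits of subsequences are called *$\Delta$-cluster points*. In Hilbert space, $\Delta$-convergence is weak convergence.

**Definition 1.2.** Consider the implication: if $\{a_n\}\subset C$ converges to $\bar a$ and $\|a_n-Ta_n\|\to0$, then $T\bar a=\bar a$. We call $T$ *weakly demiclosed*, *$\Delta$-demiclosed* or *closed* if it holds for weak convergence, $\Delta$-convergence or norm convergence, respectively.

Closedness follows from continuity and from either kind of demiclosedness.

Moudafi's viscosity method [16] was extended to quasi-nonexpansive mappings in Hilbert space by Maingé [14], and to sequences of such mappings by Aoyama and Kohsaka [3]. Komiya and Takahashi [11] treated infinite demimetric families by a Halpern iteration. Recent work on countable nonexpansive families in Hilbert space includes [21]. Starting from the explicit rule of Marino, Scardamaglia and Zaccone [15], Abass [1] considered the following scheme, with $\lambda_{n,i}=\lambda_n$:
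$$
\begin{cases}
\hat x_{n+1}=\beta_{n,0}x_n+\sum_{i=1}^\infty\beta_{n,i}\big((1-\lambda_{n,i})x_n+\lambda_{n,i}S_ix_n\big),\\
z_n=t_nx_n+(1-t_n)\hat x_{n+1},\\
x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)Uz_n .
\end{cases}\tag{1}
$$
Here $g$ is a contraction, $t_n,\gamma_n\in(0,1)$, and $(\beta_{n,i})_{i\ge0}$ is a probability vector. With $\Gamma=F(U)\cap\bigcap_iF(S_i)$, the aim is to find $x^*\in\Gamma$ such that
$$\langle g(x^*)-x^*,J(p-x^*)\rangle\le0\quad\text{for all }p\in\Gamma.\tag{2}$$

**Theorem 1.3** ([1, Theorem 3.2]). *In a Hilbert space, let $S_i$ be $k_i$-demimetric and $U$ directed, all weakly demiclosed, with $\Gamma\ne\emptyset$. Suppose that $\gamma_n\to0$, $\sum\gamma_n=\infty$ and, for each $i$, that $0<a\le\lambda_n\le1-k_i$ and $\liminf_n\beta_{n,0}\beta_{n,i}(1-t_n)>0$. Then (1) converges strongly to the solution of (2).*

The demiclosedness of $U$ is used in the proof in [1], although it is missing from the statement. It cannot be omitted. On $\mathbb R$, let $Ux=(x+1)/2$ for $x>1$ and $Ux=0$ otherwise, and take $S_i=I$, $g\equiv2$ and $x_1=2$. Then $\Gamma=\{0\}$, while $x_n>1$ for all $n$.

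For *nonexpansive* mappings, theorems of this type have long been known in spaces such as $L^p$ [2, 19, 25]. Their proofs use the implicit path $x_t=tu+(1-t)Tx_t$ and its convergence [18]. For a quasi-nonexpansive mapping this path need not exist. The Banach space results known to us for general mappings of that kind, of which [7] is the closest to (1), assume a weakly sequentially continuous duality mapping. This excludes $L^p[0,1]$ for every $p\ne2$. Results for Bregman quasi-nonexpansive mappings concern a different class and average in the dual space.

We remove this restriction. Consider the conditions:

- **(G1)** the norm of $E$ is uniformly Gâteaux differentiable;
- **(G2)** $Ja_n\rightharpoonup0$ whenever $a_n\rightharpoonup0$.

Our results are the following.

1. Under either condition, (1) converges strongly for $\Delta$-demiclosed mappings (Theorem 3.4). This contains Theorem 1.3. The solvability of (2) is part of the conclusion.
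2. For weakly demiclosed mappings, (G2) is necessary and sufficient (Theorem 3.5). In particular, the word-for-word extension of Theorem 1.3 to $L^p[0,1]$, $p\neq2$, is false.
3. If $E$ is uniformly smooth, a modified method with growing memory solves (2) for mappings that are only closed (Theorem 3.7). The closest earlier result we know is the Hilbert space projection method of Bauschke, Chen and Wang [4].

The inequality on which the usual proofs rest fails under our hypotheses (Remark 3.8). Instead, we first prove that the orbit is relatively compact, by comparing it with an increasing sequence of polytopes in $\Gamma$. We then obtain $x^*$ from the weighted empirical measures of the orbit.

## 2. PRELIMINARIES

The mapping $J$ is homogeneous and monotone, $(a,b)\mapsto\langle a,Jb\rangle$ is continuous, and
$$\|a\|^2+2\langle b,Ja\rangle\le\|a+b\|^2\le\|a\|^2+2\langle b,J(a+b)\rangle.\tag{3}$$
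Under (G1), each function $\langle a,J(\cdot)\rangle$ is uniformly continuous on bounded sets. If $E$ is uniformly smooth, then (G1) holds and $J$ is uniformly norm continuous on bounded sets. The fixed point set of a quasi-nonexpansive mapping on $C$ is closed and convex [5].

**Lemma 2.1.** *For $r>0$ there is a continuous strictly increasing function $\psi_r$ with $\psi_r(0)=0$ such that*
$$\Big\|\sum_{i\ge0}w_ia_i\Big\|^2\le\sum_{i\ge0}w_i\|a_i\|^2-w_0w_j\psi_r(\|a_0-a_j\|)\qquad(j\ge1)$$
*whenever $\|a_i\|\le r$ and $(w_i)$ is a probability vector.*

The case of two terms is [23, Theorem 2]. The general case follows by grouping the terms $0$ and $j$ and using convexity.

**Lemma 2.2** ([24]). *Let $s_n\ge0$ and $s_{n+1}\le(1-\alpha_n)s_n+\alpha_n\delta_n$ for large $n$, where $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

Parts (i) and (ii) of the next lemma are classical; see [13].

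**Lemma 2.3.** *Let $\{a_n\}\subset C$ be bounded.*

(i) *It has a $\Delta$-convergent subsequence.*

(ii) *If it $\Delta$-converges to $\bar a$, if $c\in C$, and if $r$ bounds all $\|a_n-\bar a\|$ and $\|a_n-c\|$, then*
$$\limsup\|a_n-\bar a\|^2+\tfrac12\psi_r(\|c-\bar a\|)\le\limsup\|a_n-c\|^2.$$
*In particular, $\|a_n-c\|\le\|a_n-\bar a\|+o(1)$ implies $c=\bar a$, and $\Delta$-limits are unique.*

(iii) *Its set of $\Delta$-cluster points is separable.*

*Proof.* (i) For infinite $s\subset\mathbb N$, put $r(s)=\min_{c\in C}\limsup_{n\in s}\|a_n-c\|$. The minimum exists by reflexivity. Choose infinite sets $s_1\supset s_2\supset\cdots$ with $r(s_{l+1})\le\inf_{s\subset s_l}r(s)+1/l$, and let $s$ be a diagonal set. Then $r(s')=r(s)$ for all infinite $s'\subset s$. Hence $\liminf_{n\in s}\|a_n-c\|\ge r(s)$ for all $c\in C$, and a point attaining $r(s)$ is a $\Delta$-limit along $s$.

(ii) Compare $\bar a$ with $(\bar a+c)/2$ in the definition of $\Delta$-convergence and apply Lemma 2.1.

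(iii) For each nonempty finite $F\subset\mathbb N$, choose a minimizer of $\max_{n\in F}\|a_n-\cdot\|$ on $C$. The closed convex hull $C_0$ of these points is separable. Suppose that $\{a_{n_m}\}$ $\Delta$-converges to $\bar a$, and put $r_l=\sup_{m\ge l}\|a_{n_m}-\bar a\|$. For fixed $l$, the weakly compact sets
$$\{c\in C_0:\|a_{n_m}-c\|\le r_l\},\qquad m\ge l,$$
have the finite intersection property. Let $c_l$ be a common point. The sequence $\{c_l\}$ is bounded and $r_l\to\limsup_m\|a_{n_m}-\bar a\|$. By (ii), $c_l\to\bar a$, so $\bar a\in C_0$. □

The next lemma is a form of the known relation between asymptotic centres and duality mappings; compare [8, 18, 20].

**Lemma 2.4.** *Under (G2), weak convergence and $\Delta$-convergence coincide for bounded sequences in $C$. Under either (G1) or (G2), if $\{a_n\}$ $\Delta$-converges to $\bar a$ and $\|e_n\|\to0$, then*
$$\limsup_{n\to\infty}\langle c-\bar a,J(a_n-\bar a+e_n)\rangle\le0\quad\text{for all }c\in C.\tag{4}$$

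*Proof.* Assume (G2). If $a_n\rightharpoonup\bar a$, the first inequality in (3) gives $\|a_n-c\|^2\ge\|a_n-\bar a\|^2+o(1)$, so $\bar a$ is the $\Delta$-limit. The converse follows from weak compactness and uniqueness of $\Delta$-limits. Then (4) holds because $a_n-\bar a+e_n\rightharpoonup0$.

Assume (G1), and put $h=c-\bar a$. For $0<t<1$, (3) gives
$$2t\langle h,J(a_n-\bar a-th)\rangle\le\|a_n-\bar a\|^2-\|a_n-\bar a-th\|^2.$$
Since $\bar a+th\in C$, the right side has nonpositive upper limit. Let $t\to0$ and use the uniform continuity of $\langle h,J(\cdot)\rangle$ on bounded sets. □

## 3. MAIN RESULTS

In this section $S_i:C\to E$ is $k_i$-norm-demimetric for $i\ge1$, $U:C\to E$ is directed, $\Gamma\neq\emptyset$, and $g:C\to C$ is a contraction with constant $\rho<1$. We take $0<\lambda_{n,i}\le1-k_i$.

When using (1), we assume that it is well defined, that is, $x_n,z_n\in C$. This is automatic if $C=E$, or if all mappings are self-mappings of $C$ and $\lambda_{n,i}\le1$. Put
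$$R_i=k_iI+(1-k_i)S_i,\qquad w_{n,i}=\frac{(1-t_n)\beta_{n,i}\lambda_{n,i}}{1-k_i},\qquad w_{n,0}=1-\sum_{i\ge1}w_{n,i}.$$
Then $w_{n,0}\ge\max\{t_n,\beta_{n,0}\}$ and $z_n=w_{n,0}x_n+\sum_{i\ge1}w_{n,i}R_ix_n$. Our control conditions are:

- **(C1)** $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;
- **(C2)** $w_{n,0}w_{n,i}/\gamma_n\to\infty$ for each $i\ge1$.

**Lemma 3.1.** *The set $\Gamma$ is closed and convex. Let $(w_i)_{i\ge0}$ be a probability vector, $x\in C$, $p\in\Gamma$, $\|x-p\|\le r$, and suppose that $z=w_0x+\sum_{i\ge1}w_iR_ix\in C$. Then $\|x-p\|^2-\|Uz-p\|^2$ is at least each of*
$$w_0w_i\psi_r(\|x-R_ix\|)\ \ (i\geq1),\qquad w_0w_1\psi_r(\|x-z\|),\qquad\tfrac12\psi_r(\|z-Uz\|).$$

*Proof.* By (3), $\|Ua+s(a-Ua)-q\|\ge\|Ua-q\|$ for $a\in C$, $q\in F(U)$ and $s\ge0$. Taking $s=1$ shows that $U$ is quasi-nonexpansive. Hence $\Gamma$ is closed and convex.

Since $\|R_ix-p\|\le\|x-p\|$, the series defining $z$ converges and $\|Uz-p\|\le\|z-p\|\le\|x-p\|$. Lemma 2.1 gives the first bound.

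For the second, we may assume $w_0<1$ and write $z=w_0x+(1-w_0)b$ with $\|b-p\|\le\|x-p\|$. Apply Lemma 2.1, using $1-w_0\ge w_1$ and $\|x-b\|\ge\|x-z\|$.

Finally, $s=1/2$ and Lemma 2.1 give
$$\|Uz-p\|^2\le\tfrac12\|z-p\|^2+\tfrac12\|Uz-p\|^2-\tfrac14\psi_r(\|z-Uz\|),$$
which yields the third bound. □

The next two lemmas concern any sequences $x_n\in C$, $y_n\in E$ with
$$x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)y_n.$$
Write $D_n(p)=\|x_n-p\|^2-\|y_n-p\|^2$, and consider two properties.

- **(A)** $D_n(p)\ge0$ for all $n$ and all $p\in\Gamma$.
- **(B)** If $n_1<n_2<\cdots$, if $\{q_m\}\subset\Gamma$ is bounded, and if $D_{n_m}(q_m)=O(\gamma_{n_m})$, then $\|x_{n_m}-y_{n_m}\|\to0$ and all $\Delta$-cluster points of $\{x_{n_m}\}$ lie in $\Gamma$.

Under (A), induction shows that $x_n$, $y_n$ and $g(x_n)$ stay in the closed ball about $p\in\Gamma$ of any radius
$$r\ge\max\{\|x_1-p\|,\ \|g(p)-p\|/(1-\rho)\}.\tag{5}$$
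Moreover, (3) gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-D_n(p)+2\gamma_n\langle g(x_n)-y_n,J(x_{n+1}-p)\rangle.\tag{6}$$

**Lemma 3.2.** *Assume (G1) or (G2), together with (C1), (A) and (B). Then $\{x_n\}$ is relatively compact in norm and $d(x_n,\Gamma)\to0$.*

*Proof.* By Lemma 2.3(iii), there is a sequence $\{p_l\}\subset\Gamma$ whose closure contains every $\Delta$-cluster point of $\{x_n\}$ that lies in $\Gamma$. Put
$$K_m=\operatorname{conv}\{p_1,\dots,p_m\},\qquad\chi_m=\limsup_{n\to\infty}d(x_n,K_m),\qquad\chi=\inf_m\chi_m.$$
Each $K_m$ is a compact subset of $\Gamma$, so it suffices to prove that $\chi=0$.

*Step 1: choice of indices.* This step adapts Maingé's use of indices at which a distance fails to decrease [14]. The nearest point to $x_n$ in $K_m$ is within $\|x_n-p_1\|$ of $x_n$. These points are therefore bounded uniformly in $n$ and $m$.

Fix $m$, and put $s_n=d(x_n,K_m)^2$ and $\varepsilon=1/m$. By (6), $s_{n+1}\le s_n+M\gamma_n$ for a constant $M$. We claim that there are arbitrarily large $n$ with
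$$s_n\ge\chi_m^2-\varepsilon\quad\text{and}\quad s_{n+1}\ge s_n-\varepsilon\gamma_n.$$
Suppose not. For all large $n$ we then have $M\gamma_n<\varepsilon/2$, and $s_n\ge\chi_m^2-\varepsilon$ forces $s_{n+1}<s_n-\varepsilon\gamma_n$. Since $\sum\gamma_n=\infty$, some such $s_n$ is smaller than $\chi_m^2-\varepsilon$. By induction, all later terms are smaller than $\chi_m^2-\varepsilon/2$. This contradicts the definition of $\chi_m$.

Choose such indices $n_1<n_2<\cdots$, one for each $m$. Let $q_m$ be the nearest point to $x_{n_m}$ in $K_m$, and put $b_m=x_{n_m+1}-q_m$. Then
$$d(x_{n_m},K_m)^2\ge\chi^2-1/m\tag{7}$$
and $\|b_m\|^2\ge\|x_{n_m}-q_m\|^2-\gamma_{n_m}/m$. Hence (6) yields
$$0\le D_{n_m}(q_m)/\gamma_{n_m}\le2\langle g(x_{n_m})-y_{n_m},Jb_m\rangle+1/m.\tag{8}$$
The right side is bounded, so (B) applies. Thus $\|x_{n_m}-y_{n_m}\|\to0$, and also $\|x_{n_m+1}-x_{n_m}\|\to0$.

From now on we restrict $m$ to a subsequence along which $\{x_{n_m}\}$ $\Delta$-converges to a point $\bar x$. By (B), $\bar x\in\Gamma$. By the choice of $\{p_l\}$, there are $c_m\in K_m$ with $c_m\to\bar x$.

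*Step 2: $q_m\to\bar x$.* Fix $l$. Applying the definition of $\Delta$-convergence to finite nets of $K_l$, we obtain
$$\limsup_m\big(\|x_{n_m}-\bar x\|-d(x_{n_m},K_l)\big)\le0.$$
Since $l$ is arbitrary, $\limsup_m\|x_{n_m}-\bar x\|\le\chi$. The midpoint of $q_m$ and $c_m$ lies in $K_m$. For a suitable fixed $r$, (7) and Lemma 2.1 therefore give
$$\chi^2-\frac1m\le\Big\|x_{n_m}-\frac{q_m+c_m}2\Big\|^2\le\|x_{n_m}-c_m\|^2-\frac14\psi_r(\|q_m-c_m\|).$$
It follows that $q_m\to\bar x$ and $\|x_{n_m}-\bar x\|\to\chi$.

*Step 3: conclusion.* Both $x_{n_m}-\bar x$ and $y_{n_m}-\bar x$ now differ from $b_m$ by vectors tending to zero. Write
$$g(x_{n_m})-y_{n_m}=\big(g(x_{n_m})-g(\bar x)\big)+\big(g(\bar x)-\bar x\big)-\big(y_{n_m}-\bar x\big).$$
Pairing with $Jb_m$ gives
$$\langle g(x_{n_m})-y_{n_m},Jb_m\rangle\le-(1-\rho)\chi^2+\langle g(\bar x)-\bar x,Jb_m\rangle+o(1).$$
By (4) and (8), $(1-\rho)\chi^2\le0$. □

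**Lemma 3.3.** *Under the assumptions of Lemma 3.2, problem (2) has exactly one solution $x^*$, and $x_n\to x^*$ in norm.*

*Proof.* Define the continuous function $f(x,p)=\langle x-g(x),J(x-p)\rangle$ on $C\times C$. Problem (2) asks that $f(x^*,p)\le0$ for all $p\in\Gamma$. We have
$$f(x,p)+f(p,x)\ge(1-\rho)\|x-p\|^2,\tag{9}$$
so there is at most one solution.

By (A) and Lemma 3.2, $\|x_n-y_n\|\le2d(x_n,\Gamma)\to0$. Hence $\|x_{n+1}-x_n\|\to0$. Relative compactness and (6) now give, for each fixed $p\in\Gamma$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\gamma_nf(x_n,p)+o(\gamma_n).\tag{10}$$

The probability measures $\sum_{n\le N}\gamma_n\delta_{x_n}\big/\sum_{n\le N}\gamma_n$ are carried by the compact closure of the orbit. A subsequence therefore converges weakly to a probability measure $\mu$. Since $d(x_n,\Gamma)\to0$ and $\sum\gamma_n=\infty$, the support of $\mu$ lies in $\Gamma$. Summing (10), we obtain
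$$\int f(x,p)\,d\mu(x)\le0\quad\text{for all }p\in\Gamma.\tag{11}$$
Integrating in $p$ with respect to $\mu$ and using (9), we get
$$(1-\rho)\iint\|x-p\|^2\,d\mu(x)\,d\mu(p)\le2\iint f(x,p)\,d\mu(x)\,d\mu(p)\le0.$$
Thus $\mu$ is the point mass at some $x^*\in\Gamma$, and $x^*$ solves (2) by (11).

Finally, (9) and (10) give
$$\|x_{n+1}-x^*\|^2\le\big(1-2(1-\rho)\gamma_n\big)\|x_n-x^*\|^2+2\gamma_nf(x^*,x_n)+o(\gamma_n).$$
The orbit is relatively compact and its cluster points lie in $\Gamma$, so $\limsup f(x^*,x_n)\le0$. Lemma 2.2 completes the proof. □

**Theorem 3.4.** *Let the smooth uniformly convex space $E$ satisfy (G1) or (G2). Under the standing assumptions of this section, suppose that $U$ and all $S_i$ are $\Delta$-demiclosed and that (C1) and (C2) hold. Then (2) has a unique solution $x^*$, and the sequence (1) converges strongly to $x^*$.*

*Proof.* Put $y_n=Uz_n$. Lemma 3.1 gives (A). Suppose that $D_{n_m}(q_m)=O(\gamma_{n_m})$ with $\{q_m\}\subset\Gamma$ bounded. By Lemma 3.1, (C1) and (C2),
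$$\|x_{n_m}-S_ix_{n_m}\|\to0\ \ (i\ge1),\qquad\|x_{n_m}-z_{n_m}\|\to0,\qquad\|z_{n_m}-Uz_{n_m}\|\to0.$$
Thus $\|x_{n_m}-y_{n_m}\|\to0$, and $\{x_{n_m}\}$ and $\{z_{n_m}\}$ have the same $\Delta$-cluster points. These lie in $\Gamma$ by $\Delta$-demiclosedness. So (B) holds, and Lemma 3.3 applies. □

We next determine the spaces in which weak demiclosedness is enough.

**Theorem 3.5.** *Let $E$ be smooth and uniformly convex. Fix numbers $k_i<1$ and parameters satisfying (C1) and (C2). The following are equivalent.*

(a) *$E$ satisfies (G2).*

(b) *The sequence (1) converges strongly for all data satisfying the standing assumptions with $U$ and all $S_i$ weakly demiclosed.*

*When these hold, the limit solves (2). When (a) fails, there is a counterexample to (b) with $C=E$, $U=I$, $g$ constant, all $S_i$ continuous, and $\Gamma=\{0\}$.*

*Proof.* If (a) holds, apply Lemma 2.4 and Theorem 3.4.

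Suppose that (a) fails. After passing to a subsequence and rescaling, we obtain unit vectors $v_j\rightharpoonup0$ and $u\in E$ with $\langle u,Jv_j\rangle\ge2$. We take $g\equiv u$.

*Step 1: a weakly null path.* Let
$$W=\{x\in E:\langle u-x,Jx\rangle>0\}.$$
This set contains every $v_j$, and $sW\subset W$ for $0<s\le1$. By monotonicity of $J$,
$$\langle u,J((1-s)v_j+su)\rangle\ge2(1-s)\qquad(0\le s\le1).$$
Since also $\langle u,Ju\rangle>0$, the function $\langle u,J(\cdot)\rangle$ is positive on the segment $[v_j,u]$. By compactness, $\varepsilon_j[v_j,u]\subset W$ for some $\varepsilon_j\in(0,1/j)$. Hence the polygonal path with successive vertices
$$\varepsilon_1u,\ \varepsilon_1v_1,\ v_1,\ \varepsilon_1v_1,\ \varepsilon_1u,\ \varepsilon_2u,\ \varepsilon_2v_2,\ v_2,\ \varepsilon_2v_2,\ \varepsilon_2u,\ \dots$$
lies in $W$. Let $\xi:[0,\infty)\to W$ be its parametrization by arc length. As $\tau\to\infty$, we have $\xi(\tau)\rightharpoonup0$ and $\limsup\|\xi(\tau)\|=1$.

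For each integer $l\ge0$ there is $\delta_l\in(0,1)$ such that
$$\|x+\theta(x-u+e)\|<\|x\|\quad\text{if }x\in\xi([l,l+1]),\ 0<\theta\le\delta_l,\ \|e\|\le\delta_l.\tag{12}$$
Indeed, $\langle x-u+e,J(x+\theta(x-u+e))\rangle$ is continuous in $(x,\theta,e)$, and it is negative for $x\in W$, $\theta=0$, $e=0$. Now use compactness and (3).

*Step 2: a sequence following the path.* By (C1) and (C2),
$$\theta_n=\frac{\gamma_n}{(1-\gamma_n)(1-w_{n,0})}$$
is defined for large $n$ and tends to zero. Choose $N=N_0<N_1<\cdots$ such that $\theta_n\le\delta_l$ for $n\ge N_l$.

Put $\tau_N=0$. Given $\tau_n$, let $l=\lfloor\tau_n\rfloor$. Set $\tau_{n+1}=\tau_n+\delta_l\gamma_n$ if $n\ge N_{l+1}$, and $\tau_{n+1}=\tau_n$ otherwise. Then $n\ge N_{\lfloor\tau_n\rfloor}$ for all $n\ge N$. By (C1), $\tau_n\to\infty$ and $\tau_{n+1}-\tau_n\to0$.

By (12), the points $x_n=\xi(\tau_n)$, $n\ge N$, satisfy
$$\|h_n\|<\|x_n\|,\quad\text{where }h_n=x_n+\theta_n\Big(x_n-u+\frac{x_{n+1}-x_n}{\gamma_n}\Big).\tag{13}$$
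Each of these strict inequalities involves only two consecutive terms. Hence there are positive $\eta_n\to0$ such that (13) holds for every choice of $x_n$ with $\|x_n-\xi(\tau_n)\|<\eta_n$.

For $n<N$, define $x_n$ backwards by
$$x_{n+1}=\gamma_nu+(1-\gamma_n)w_{n,0}x_n.\tag{14}$$
Each such $x_n$ has the form $A_nx_N+B_nu$ with $A_n>1$, so $x_n=x_N$ for only one value of $x_N$. We can therefore choose $x_N,x_{N+1},\dots$ successively so that each differs from all terms of smaller index. The resulting sequence satisfies $x_n\rightharpoonup0$ and $\limsup\|x_n\|=1$. It does not converge strongly.

*Step 3: the mappings.* For $n\ge N$, (13) shows that $x_n\neq0$. Since the sequence is weakly null, $x_n$ has positive distance from the set of all other terms. Choose $r_n\in(0,1/n)$ smaller than one third of this distance, with $2r_n\le\|x_n\|-\|h_n\|$. The closed balls $B(x_n,r_n)$, $n\ge N$, are disjoint and form a locally finite family in $E\setminus\{0\}$. Define
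$$Rx=\sum_{n\ge N}\max\{0,\,1-\|x-x_n\|/r_n\}\,h_n.$$
On $B(x_n,r_n)$ we have $\|Rx\|\le\|x\|-r_n$, and outside these balls $Rx=0$. Thus $R$ is continuous and quasi-nonexpansive, with $F(R)=\{0\}$.

Let $a_m\rightharpoonup\bar a$ and $\|a_m-Ra_m\|\to0$. If infinitely many $a_m$ lie outside the balls, they tend to zero, so $\bar a=0$. Otherwise $a_m\in B(x_{n_m},r_{n_m})$ for large $m$. Since $\|a_m-Ra_m\|\ge r_{n_m}$, we have $n_m\to\infty$, and again $\bar a=0$. Hence $R$ is weakly demiclosed.

Take $S_i=(R-k_iI)/(1-k_i)$ and $U=I$. Then (1) becomes
$$x_{n+1}=\gamma_nu+(1-\gamma_n)\big(w_{n,0}x_n+(1-w_{n,0})Rx_n\big).$$
Our sequence satisfies this recursion. For $n<N$ this follows from $Rx_n=0$ and (14). For $n\ge N$ it follows from $Rx_n=h_n$. □

The obstruction in Theorem 3.5 can be overcome by changing the method. We first construct a strongly convergent inner process.

Let $V:C\to C$ be closed and quasi-nonexpansive, and let $x\in C$. Start with $P_0x=x$ and with *checkpoints* $c_l=x$ for $l\ge1$. Given $P_mx$, compute $b=VP_mx$ and proceed as follows.

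- If $\|b-c_l\|\le1/l$ for all $l$, put $P_{m+1}x=b$.
- Otherwise take the least $l$ with $\|b-c_l\|>1/l$. Put $P_{m+1}x=(b+c_l)/2$, and replace every $c_j$, $j\ge l$, by this point. We call this a *reset of level $l$*.

At each stage the checkpoints are constant from some index on, so each step involves only finitely many distinct points.

**Lemma 3.6.** *The sequence $\{P_mx\}$ converges strongly to a point $Px\in F(V)$, and $\|P_mx-p\|\le\|x-p\|$ for all $m$ and all $p\in F(V)$.*

*Proof.* Fix $p\in F(V)$ and $r>\|x-p\|$. By induction and convexity of balls, the following hold at every stage:
$$\|x-p\|\ge\|c_1-p\|\ge\|c_2-p\|\ge\cdots\ge\|P_mx-p\|,$$
$$P_mx\in B(c_l,1/l)\quad\text{and}\quad c_j\in B(c_l,1/l)\quad(j>l\geq 1).$$
By Lemma 2.1, a reset of level $l$ decreases $\|c_l-p\|^2$ by at least $\psi_r(1/l)/4$. Resets of higher levels leave $c_l$ unchanged. Induction on $l$ shows that each level is reset only finitely often.

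After the last reset of level at most $l$, both $P_mx$ and $VP_mx$ stay in a fixed ball of radius $1/l$. Hence $\{P_mx\}$ is Cauchy and $\|P_mx-VP_mx\|\to0$. Since $V$ is closed, the limit is a fixed point. □

Now let $E$ be uniformly smooth. Fix a probability vector $(w_i)_{i\ge0}$ with positive entries such that
$$Vx=U\Big(w_0x+\sum_{i\ge1}w_iR_ix\Big)$$
defines a self-mapping of $C$. Any such vector works if $C=E$. For self-mappings $S_i,U$ it suffices that $\sum_{i\ge1}w_i(1-k_i)\le1$.

Let $\omega$ be a nondecreasing modulus of uniform continuity of $J$ on the unit ball. Define $\sigma_n>0$ by
$$\sigma_1=1,\qquad\sigma_{n+1}^2=\big(1-(1-\rho^2)\gamma_n\big)\sigma_n^2+2\gamma_n\,\omega(\gamma_n+1/n).$$
Put $P_{n,\nu}x=P_jx$, where $j\le\nu$ is the least index such that $\|P_lx-P_jx\|\le1/n$ for $j\le l\le\nu$. Given $x_1\in C$, the $\nu$th run of the method is
$$x_1^\nu=x_1,\qquad x_{n+1}^\nu=\gamma_ng(x_n^\nu)+(1-\gamma_n)P_{n,\nu}x_n^\nu\qquad(1\le n<\nu).$$
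With $a_\nu=P_{1,\nu}x_1$, set
$$r_\nu=\|x_1-a_\nu\|+\frac{\|g(a_\nu)-a_\nu\|+2}{1-\rho}.$$
The output of the run is $u_\nu=x^\nu_{n(\nu)}$, where $n(\nu)$ is the largest $n\le\nu$ such that
$$\|x_n^\nu-x_j^\nu\|\le2r_\nu(\sigma_n+\sigma_j)\quad\text{for all }j\le n.\tag{15}$$
This selection rule is borrowed from Lepskii's method in statistics [12]. The run needs at most $\nu^2$ evaluations of $V$.

**Theorem 3.7.** *Let $E$ be uniformly convex and uniformly smooth. Under the standing assumptions, suppose that $U$ and all $S_i$ are closed, that $V:C\to C$ is as above, and that (C1) holds. Then (2) has a unique solution $x^*$, and $u_\nu\to x^*$ strongly.*

*Proof.* Suppose that $b_m\to b$ in $C$ and $\|b_m-Vb_m\|\to0$. Then $\|b_m-p\|^2-\|Vb_m-p\|^2\to0$ for $p\in\Gamma$. Lemma 3.1 and the closedness of $S_i$ and $U$ give $b\in\Gamma$. Hence $F(V)=\Gamma$, and $V$ is closed and quasi-nonexpansive. So Lemma 3.6 applies.

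For fixed $n$ and $x$, the index defining $P_{n,\nu}x$ is nondecreasing in $\nu$. It is bounded because $\{P_mx\}$ is Cauchy. Thus $P_{n,\nu}x$ is eventually equal to a point $P_{n,\infty}x$ within $1/n$ of $Px$. By induction on $n$, the point $x_n^\nu$ is eventually equal to $x_n$, where
$$x_{n+1}=\gamma_ng(x_n)+(1-\gamma_n)y_n,\qquad y_n=P_{n,\infty}x_n.$$
This sequence satisfies (A). Also, $r_\nu$ is eventually equal to a number $r\ge2$ satisfying (5) for $p=Px_1$. Therefore $x_n$, $g(x_n)$ and $Px_n$ lie in $B(Px_1,r)$, and
$$\|x_{n+1}-Px_n\|\le2r(\gamma_n+1/n).\tag{16}$$

It follows that $d(x_n,\Gamma)\to0$ and $\|x_n-y_n\|\le2d(x_n,\Gamma)\to0$. For every $\bar x\in C$ we have
$$\|x_n-V\bar x\|\le\|x_n-\bar x\|+2d(x_n,\Gamma).$$
By Lemma 2.3(ii), every $\Delta$-cluster point of $\{x_n\}$ is fixed by $V$. So (B) holds, and Lemma 3.3 shows that $\{x_n\}$ converges to the unique solution $x^*$ of (2).

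Both $x^*$ and $g(x^*)$ lie in $B(Px_1,r)$. Using (2) with $p=Px_n$, together with (16) and the homogeneity of $J$, we obtain
$$\langle g(x^*)-x^*,J(x_{n+1}-x^*)\rangle\le4r^2\omega(\gamma_n+1/n).$$
By (3) and convexity of the squared norm,
$$
\begin{aligned}
\|x_{n+1}-x^*\|^2&\le\|\gamma_n(g(x_n)-g(x^*))+(1-\gamma_n)(y_n-x^*)\|^2+8r^2\gamma_n\omega(\gamma_n+1/n)\\
&\le\big(1-(1-\rho^2)\gamma_n\big)\|x_n-x^*\|^2+8r^2\gamma_n\omega(\gamma_n+1/n).
\end{aligned}
$$
Hence $\|x_n-x^*\|\le2r\sigma_n$ for all $n$. By Lemma 2.2, $\sigma_n\to0$.

Consequently, every fixed $n$ satisfies (15) for all large $\nu$, so $n(\nu)\to\infty$. For fixed $j$ and large $\nu$, (15) gives
$$\|u_\nu-x^*\|\le\|u_\nu-x_j\|+\|x_j-x^*\|\le2r\sigma_{n(\nu)}+4r\sigma_j.$$
Let $\nu\to\infty$ and then $j\to\infty$. □

**Remark 3.8.** The usual convergence proofs show that
$$\limsup\langle g(x^*)-x^*,J(a_n-x^*)\rangle\le0$$
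for every bounded sequence $\{a_n\}$ of approximate fixed points. This can fail under the hypotheses of Theorem 3.4.

In $C=E=L^4[0,1]$, let $a_n=1+\epsilon_n\mathbf 1_{[0,1/2]}$ for $n\ge2$, where $\epsilon_n$ is the $n$th Rademacher function. Let $Qx$ be the constant function $\int_0^1x$. Put $Ra_n=a_n+(Qa_n-a_n)/n$, and $R=Q$ elsewhere. Then $R$ is quasi-nonexpansive and $F(R)$ consists of the constants.

Since $J(a_n-1)\rightharpoonup0$, (3) shows that $\{a_n\}$ $\Delta$-converges to $1$. Every bounded sequence of approximate fixed points of $R$ has a subsequence that either converges in norm to a constant or is a subsequence of $\{a_n\}$. Hence $R$ is $\Delta$-demiclosed.

For $g\equiv u=\mathbf 1_{[0,1/2]}-\mathbf 1_{(1/2,1]}$ we have $x^*=0$. However, $\|a_n-Ra_n\|\to0$, while $\langle u,Ja_n\rangle=\frac32\|a_n\|^{-2}$ is a positive constant.

**Corollary 3.9.** *Under the standing assumptions, let $E$ be a Hilbert space, or more generally let it satisfy (G2). If $U$ and all $S_i$ are weakly demiclosed and (C1), (C2) hold, then (1) converges strongly to the solution of (2).*

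This is the positive part of Theorem 3.5. It contains Theorem 1.3, whose conditions give $\liminf_nw_{n,0}w_{n,i}>0$. If $U$ is directed and weakly demiclosed on the whole space, the same proof works without requiring $z_n\in C$.

Condition (G2) is strictly weaker than the existence of a weakly sequentially continuous duality mapping with some gauge. For $p\ne2$, the space $\ell^p\oplus_2\mathbb R$ satisfies (G2). In this space $(e_1+e_n,1)\rightharpoonup(e_1,1)$, where $e_n$ are the unit vectors of $\ell^p$. But $J(e_1+e_n,1)\rightharpoonup(2^{(2-p)/p}e_1,1)$, which is not a multiple of $J(e_1,1)$.

On the other hand, Opial's example [17] shows that $L^p[0,1]$, $p\ne2$, fails (G2). Take $v_j(t)=v(jt)$, where $v$ is $1$-periodic, equal to $2$ on $[0,1/3)$ and to $-1$ on $[1/3,1)$. Then $v$ has mean zero, while $|v|^{p-2}v$ does not.

## 4. APPLICATIONS

**1. Generalized nonexpansive mappings.** A mapping $S:C\to C$ satisfies condition (E) of [6] if, for some $\mu\ge1$,
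$$\|x-Sy\|\le\mu\|x-Sx\|+\|x-y\|\qquad(x,y\in C).$$
It is generalized hybrid [10] if, for some real $\alpha$ and $\beta$,
$$\alpha\|Sx-Sy\|^2+(1-\alpha)\|x-Sy\|^2\le\beta\|Sx-y\|^2+(1-\beta)\|x-y\|^2\qquad(x,y\in C).$$

In either case, if $F(S)\neq\emptyset$, taking $x\in F(S)$ shows that $S$ is quasi-nonexpansive. If $\{a_n\}$ $\Delta$-converges to $\bar a$ and $\|a_n-Sa_n\|\to0$, taking $x=a_n$ and $y=\bar a$ gives $\|a_n-S\bar a\|\le\|a_n-\bar a\|+o(1)$. By Lemma 2.3(ii), $S\bar a=\bar a$. Thus $S$ is $\Delta$-demiclosed.

Theorem 3.4, with $U=I$ and $k_i=0$, therefore applies to every countable family of such mappings with a common fixed point, in any $L^p$ with $1<p<\infty$. No separate continuity or demiclosedness hypothesis is needed. One admissible choice is
$$\gamma_n=\frac1{n+1},\quad t_n=\frac12,\quad\lambda_{n,i}=1,\quad\beta_{n,0}=2^{-n},\quad\beta_{n,i}=2^{-i}\ \ (1\le i\le n),$$
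with $\beta_{n,i}=0$ for $i>n$. Each step then involves finitely many mappings.

**2. Demicontractive mappings and accretive inclusions.** Let $C=E$ be uniformly convex and $q$-uniformly smooth, with $1<q\le2$, and let $J_q$ be the duality mapping with gauge $t^{q-1}$. By [23], there is $c_q>0$ such that
$$\|a+b\|^q\le\|a\|^q+q\langle b,J_qa\rangle+c_q\|b\|^q\qquad(a,b\in E).$$
Suppose that each $S_i$ is demicontractive, in the sense that for some $\kappa_i>0$,
$$\langle x-S_ix,J_q(x-p)\rangle\ge\kappa_i\|x-S_ix\|^q\qquad(x\in E,\ p\in F(S_i)).$$
Then $S_i$ is $k_i$-norm-demimetric with $1-k_i=(q\kappa_i/c_q)^{1/(q-1)}$.

Let $A$ be $m$-accretive with $A^{-1}0\cap\bigcap_iF(S_i)\ne\emptyset$, and put $U=(I+A)^{-1}$. Then $F(U)=A^{-1}0$, and $U$ is directed because $x-Ux\in AUx$. It is also nonexpansive, hence $\Delta$-demiclosed.

If every $S_i$ is $\Delta$-demiclosed, Theorem 3.4 solves (2) over $A^{-1}0\cap\bigcap_iF(S_i)$. If every $S_i$ is only continuous or weakly demiclosed, Theorem 3.7 does so. Neither statement requires $\inf_i\kappa_i>0$.
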